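# THE PRICE OF MINI-BATCHING IN FEDERATED LEARNING WITH PURE DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the secure federated averaging algorithm of Li, Chang and Chi, a client sees its data only through mini-batch gradients, and the noise variance grows quadratically with the batch size $b$. We determine how much dependence on $b$ is necessary under pure differential privacy (DP), when privacy must hold for arbitrary records and accuracy is required for gradients of norm at most one. Let a client hold $m$ records and compute $Q=m/b$ mini-batch gradients in dimension $M$. For constant $\epsilon$ and up to logarithmic factors, the optimal mean squared error of a private estimate of the local gradient is $M(M+b)/m^2$ when $M\lesssim Q\le m$, and it is constant when $Q\lesssim M$. Earlier pure DP bounds give $M^2b/m^2$. Our mechanism makes one pass over disjoint mini-batches, but takes exponential time. Our lower bounds allow adaptive, overlapping and arbitrarily weighted batches. Above the threshold $Q\approx M$, we also obtain the optimal rates, up to logarithms, for well-conditioned federated optimization at constant $\epsilon$ and for user-level mean estimation on the Euclidean ball.

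***Index Terms***— Federated learning, Pure differential privacy, Mini-batch size, Lower bounds

## 1. INTRODUCTION

Federated learning (FL) trains a shared model from messages that clients send to a parameter server (PS) [1]. Because these messages can reveal individual records, they are often protected by differential privacy (DP) [2]. The standard method clips the gradient of every example before adding noise [3]. Ordinary training code, however, returns only the gradient of a whole mini-batch.

The secure FedAvg algorithm of Li, Chang and Chi [4] works with this weaker interface. A client with $m$ records computes $Q$ mini-batch gradients of size $b$, each of norm at most $G$, and perturbs its upload. Measured in units of the average gradient, the noise prescribed by their equation (9) and Lemma 1 has expected squared norm of order $G^2MQ^2b^2/(\epsilon m)^2$, apart from a logarithm. They conclude that larger batches can slow private training. This raises the question of how much of the penalty every algorithm must pay.

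Several works bear on this question. The work [5] analyzed the privacy of batch clipping; the work [6] avoided per-example gradients by using per-example directional derivatives, which a mini-batch oracle does not supply; the work [7] bounded the number of individual gradients needed for private optimization; and the work [8] studied the query cost of privatizing a general black-box statistic.

The closest results treat each mini-batch as one user. With $G=1$ and $Qb=m$, the user-level method of [9] has squared error $\tilde{\mathcal O}(Mb/(\epsilon m)^2)$ under approximate DP. Under pure DP, the bounds of [10] and the reductions from robust estimation [11, 12] contain the term $M^2b/(\epsilon m)^2$. Per-example clipping has error of order $M^2/(\epsilon m)^2$, which is optimal [13]. These pure DP bounds therefore lose a factor of $b$.

In this paper, we show that the batch size is added to the dimension rather than multiplied by it. Once $Q\ge\tilde\Omega(M/\epsilon)$, pure DP is achievable with error
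$$\tilde{\mathcal O}\left(\frac{M(M+b)}{\epsilon^2m^2}\right).$$
For constant $\epsilon$, we prove that no adaptive use of $Q$ weighted gradients improves this error, or the threshold on $Q$, by more than logarithmic factors. In particular, when $M\le m/\mathrm{polylog}(m)$, matching per-example clipping up to logarithms takes $\tilde\Theta(M+m/M)$ mini-batch gradients.

The mechanism builds on three earlier ideas. Gaussian noise shaped by the empirical covariance was used for approximate DP in [14, 15]. Pointwise extension of an output density is from [16]. Optimization over deleted records appears in [17, 18]. We apply a max–min over deletions to the density itself. This gives pure DP unconditionally, while accuracy needs stability only on average over the output.

## 2. PURE DP FROM MINI-BATCH GRADIENTS

### 2.1. Federated Model

There are $N$ clients with $m$ records each, and $n=Nm$. The goal is to minimize
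$$F(\boldsymbol w)=\frac1N\sum_{k=1}^NF_k(\boldsymbol w),\qquad F_k(\boldsymbol w)=\frac1m\sum_{i=1}^m\ell(\boldsymbol w;d_{k,i}),\qquad \boldsymbol w\in\mathbb R^M. \tag{1}$$
Client $k$ accesses its records only through *calls*. A call specifies $\boldsymbol w$ and weights $a\in\mathbb R^m$, and returns $\sum_ia_i\nabla\ell(\boldsymbol w;d_{k,i})$. A mini-batch gradient of any size is one call.

To study a single upload, fix a client and a point $\boldsymbol w$. Let $X\in\mathbb R^{m\times M}$ have the per-example gradients $x_1,\dots,x_m$ as rows, with mean $\bar x$. A *$Q$-call mechanism* adaptively obtains at most $Q$ vectors $X^Ta$ and outputs an estimate of $\bar x$. We call $X$ *bounded* if every row has norm at most one. Unless marked otherwise, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

### 2.2. Differential Privacy

**Definition 1** ($\epsilon$-DP [2]). *A mechanism $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]$ for every measurable set $S$ and all inputs $X,X'$ that differ in one record.*

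Inputs that differ in $s$ records satisfy the same inequality with $e^{\epsilon s}$, which is called group privacy. We assume $0<\epsilon\le1$ throughout.

Privacy is required for **all** inputs, and accuracy only for bounded inputs. This is the guarantee that clipping provides. If privacy were also restricted to bounded inputs, one full-batch gradient would suffice.

### 2.3. The Mechanism

Fix $n\ge\max\{m,3\}$, and let $c_1\ge1$ be the absolute constant of Lemma 2 below. Set
$$\Lambda=\ln n,\quad \beta=\frac\epsilon4,\quad V=c_1M\Lambda^4,\quad r=\Big\lceil\frac{5M\Lambda}\beta\Big\rceil,\quad\sigma=\frac{400\sqrt V}{\beta Q},$$
and assume
$$400^2\,V/\beta\le Q\le m. \tag{2}$$
In particular, $M\le r\le 6M\Lambda/\beta\le Q/2$.

We take $b=m/Q$ to be an integer. Otherwise, append fewer than $Q$ zero rows, double $n$, and rescale the output, which changes only absolute constants. Let $\mathcal B$ be the ball of radius 2 about the origin, and let $u=n^{-2}/\mathrm{vol}(\mathcal B)$.

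---

**Algorithm 1** Pure DP release of a local gradient

1. Partition the records uniformly at random into $Q$ batches of size $b$, and compute the mini-batch gradients $g_1,\dots,g_Q$.
2. For $H\subseteq[Q]$ with $|H|\le r$, let $\varphi_H$ be the density of $\mathcal N(\bar g_H,\sigma^2C_H)$, where
$$\bar g_H=\frac1{Q-|H|}\sum_{t\notin H}g_t,\qquad C_H=\frac{I}{b^2}+\frac1Q\sum_{t\notin H}(g_t-\bar g_H)(g_t-\bar g_H)^T.$$
3. Put $f_H=\max\{\varphi_H,u\}$ if $|H|\le r$, and $f_H=u$ otherwise.
4. Upload a sample from the density on $\mathcal B$ proportional to
$$f(y)=\max_{H\subseteq[Q]}\ \min_{H\subseteq H'\subseteq[Q]}\ e^{\beta(|H'|-2|H|)}f_{H'}(y). \tag{3}$$

---

Write $\varphi=\varphi_\emptyset$ and $C=C_\emptyset$, and note that $\bar g_\emptyset=\bar x$. The instability of an output $y$ is measured by
$$D(y)=\max_{|H|\le r}\left\{\Big|\ln\frac{\varphi_H(y)}{\varphi(y)}\Big|-\beta|H|\right\}\ge0.$$

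**Lemma 1** *For every fixed partition, Algorithm 1 is $\epsilon$-DP with respect to an arbitrary change of one $g_t$. Moreover,*
$$e^{-D}\varphi\le f\le u+e^D\varphi\quad\text{on }\mathcal B. \tag{4}$$

*Proof:* Change $g_t$, and let $f'$ be the resulting function (3). Fix $y$, and let $H$ attain the maximum for $f(y)$. Use $H\cup\{t\}$ in the maximum for $f'(y)$. Every $H'$ in the inner minimum then contains $t$, so $f_{H'}$ is unchanged. The minimum ranges over a subfamily of the original sets, and the exponent decreases by at most $2\beta$. Hence $f'\ge e^{-2\beta}f$, and symmetrically $f\ge e^{-2\beta}f'$. Both functions are positive and continuous, and their normalized ratio is at most $e^{4\beta}=e^\epsilon$.

Choosing $H'=H$ gives the upper bound in (4). Choosing $H=\emptyset$ gives $f\ge\min_{H'}e^{\beta|H'|}f_{H'}$. The terms with $|H'|\le r$ are at least $e^{-D}\varphi$. The other terms are at least $n^{5M}u\ge n^M$, since $\mathrm{vol}(\mathcal B)\le4^M$. Finally, $\varphi\le n^M$ because $\sigma^2C\succeq m^{-2}I$. ■

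## 3. ACCURACY ANALYSIS

### 3.1. Two Stability Lemmas

We use three published facts.

* **(F1)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement [19, Theorem 4]. This also holds for vectors [20].
* **(F2)** Let $Z$ be the norm of a sum of i.i.d. centered vectors of norm at most one, and let the covariance of the sum have norm at most $s^2$. Bousquet's inequality gives $\ln\mathbb Ee^{Z-\mathbb EZ}\le(e-2)(s^2+2\mathbb EZ)$ [21, Theorem 12.5].
* **(F3)** Increasing functions of disjoint blocks of a randomly permuted list of reals are negatively associated. Chernoff bounds hold for negatively associated indicators [22, 23].

Let $z_t=C^{-1/2}(g_t-\bar x)$, and let $Z_H$ be the matrix with rows $z_t^T$, $t\in H$.

**Lemma 2** *There is an absolute constant $c_1\ge1$ with the following property. If $X$ is bounded and $Q\ge c_1M\Lambda$, then with probability at least $1-n^{-2}$ over the partition,*
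$$\|Z_H\|^2\le c_1\Lambda^3(M+|H|)\quad\text{for all }H\subseteq[Q]. \tag{5}$$

*Proof:* Put $\Sigma=\frac1m\sum_i(x_i-\bar x)(x_i-\bar x)^T$ and $P=b\Sigma+I$. The vectors $P^{-1/2}(x_i-\bar x)$ have mean zero, norm at most 2, and covariance $(I-P^{-1})/b\preceq I/b$. Let $\xi_t=bP^{-1/2}(g_t-\bar x)$ be their sum over batch $t$.

For a fixed $H$ of size $j\ge1$, the vector $\sum_{t\in H}\xi_t$ is a sum of $jb$ samples without replacement. Facts (F1) and (F2) give
$$\ln\mathbb E\exp\Big(\tfrac12\Big\|\sum_{t\in H}\xi_t\Big\|\Big)\le\tfrac32\sqrt{jM}+\tfrac j4.$$
Apply Markov's inequality at level $n^{-5j}$ and take a union bound over the at most $n^j$ sets of each size $j$. With probability at least $1-2n^{-4}$, every $H$ satisfies
$$\Big\|\sum_{t\in H}\xi_t\Big\|\le14\Lambda\sqrt{|H|(M+|H|)}.$$
Consider distinct indices $t_1,\dots,t_j$ and coefficients $a_1\ge\dots\ge a_j\ge0$. Summation by parts and the Cauchy–Schwarz inequality yield
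$$\Big\|\sum_la_l\xi_{t_l}\Big\|\le14\Lambda\sqrt{M+j}\sum_la_l(\sqrt l-\sqrt{l-1})\le14\Lambda\sqrt{(M+j)(1+\ln j)}\,\|a\|. \tag{6}$$
Splitting into positive and negative parts extends (6) to all real coefficients, at the cost of a factor 2.

It remains to compare $C$ with $P/b^2$. Set
$$\Gamma=b^2P^{-1/2}CP^{-1/2}=P^{-1}+\frac1Q\sum_t\xi_t\xi_t^T,$$
and fix a unit vector $v$. If $v^TP^{-1}v\ge1/2$, then $v^T\Gamma v\ge1/2$. Otherwise, $S_t=\langle v,\xi_t\rangle$ has mean zero and variance
$$\frac{m-b}{m-1}\,(1-v^TP^{-1}v)\in[1/4,1].$$
Also $\mathbb ES_t^4\le7$ by (F1). Hölder's inequality bounds $\mathbb E\max\{S_t,0\}=\mathbb E|S_t|/2$ below by a positive constant. The Paley–Zygmund inequality then gives $\Pr[S_t\ge c_0]\ge c_0$ for an absolute $c_0>0$. By (F3), $v^T\Gamma v\ge c_0^3/2$ except with probability $e^{-c_0Q/8}$.

Since $\|\Gamma\|\le5m^2$ always, it suffices to check this bound on a net of the sphere with $e^{\mathcal O(M\Lambda)}$ points. For large $c_1$, we obtain $\Gamma\succeq(c_0^3/4)I$ except with probability $n^{-4}$. On this event, $\|\sum_ta_tz_t\|^2\le4c_0^{-3}\|\sum_ta_t\xi_t\|^2$ for every $a$, so (5) follows from (6). ■

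**Lemma 3** *If (2) and (5) hold, then for $y\sim\varphi$,*
$$\Pr[D(y)>0]\le n^{-4},\qquad\mathbb Ee^{2D(y)}\le10.$$

*Proof:* Write $y=\bar x+\sigma C^{1/2}\gamma$ with $\gamma\sim\mathcal N(0,I)$. Fix $H$ of size $j\le r$, and put $s=\sum_{t\in H}z_t$. In the variable $\gamma$, the law $\varphi_H$ becomes $\mathcal N(\nu,I-E)$, where
$$\nu=-\frac{s}{\sigma(Q-j)},\qquad E=\frac1Q\Big(Z_H^TZ_H+\frac{ss^T}{Q-j}\Big)\preceq\frac2QZ_H^TZ_H.$$
By (5), $\|Z_H\|^2\le12V/\beta$ and $\|z_t\|^2\le2V/\Lambda$. Hence $\|E\|\le1/2$, and $E'=(I-E)^{-1}-I$ satisfies $0\preceq E'\preceq2E\preceq I$. The log-likelihood ratio is
$$\ln\frac{\varphi_H(y)}{\varphi(y)}=\langle\gamma,\nu\rangle-\tfrac12\|\nu\|^2-\tfrac12(\gamma-\nu)^TE'(\gamma-\nu)-\tfrac12\ln\det(I-E).$$
Its absolute value is at most $|\langle\gamma,\nu\rangle|+\frac32\|\nu\|^2+2\gamma^TE\gamma+\mathrm{tr}E$.

Put $\rho_H=\sqrt{\beta/V}\,\|Z_H\gamma\|$. Our choice of parameters gives
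$$|\langle\gamma,\nu\rangle|\le\frac{2\sqrt{\beta j}\,\rho_H}{400},\quad\|\nu\|^2\le\frac{48\beta j}{400^2},\quad\gamma^TE\gamma\le\frac{2\rho_H^2}{400^2},\quad\mathrm{tr}E\le\frac{4\beta j}{400^2}.$$
Consequently,
$$\Big|\ln\frac{\varphi_H(y)}{\varphi(y)}\Big|\le\frac{\beta|H|+\rho_H^2}{200}. \tag{7}$$

Except with probability $2Qe^{-9\Lambda}\le n^{-4}$, all $t$ satisfy $|\langle z_t,\gamma\rangle|\le6\sqrt V$. In that case $\rho_H^2\le36\beta|H|$ for every $H$, and (7) gives $D=0$.

For the moment bound, let $l\ge1$ be an integer. Let $\rho_l$ be the maximum of $\rho_H$ over sets with $|H|\le r$ and $l-1<\beta|H|\le l$, omitting any $l$ for which there is no such set. This is a $\sqrt{12}$-Lipschitz function of $\gamma$, and
$$\mathbb E\rho_l\le\sqrt{l/V}\ \mathbb E\max_t|\langle z_t,\gamma\rangle|\le\sqrt{8l}.$$
By Gaussian concentration, $\rho_l^2\le16l+24\Theta_l^2$ for a variable $\Theta_l\ge0$ with $\Pr[\Theta_l>x]\le e^{-x^2/2}$. In particular, $\mathbb Ee^{\Theta_l^2/4}\le2$. For the sets in question, the right side of (7) is at most $l/2+\Theta_l^2/8$. Therefore
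$$\mathbb Ee^{2D}\le1+\sum_{l\ge1}2e^{l-2(l-1)}<10.\qquad■$$

### 3.2. Accuracy Result

**Theorem 1** *Under (2), Algorithm 1 is an $\epsilon$-DP $Q$-call mechanism. For every bounded $X$, its output $\hat g$ satisfies*
$$\mathbb E\|\hat g-\bar x\|^2=\mathcal O\left(\frac{M(M+b)\ln^4n}{\epsilon^2m^2}\right),\qquad\|\mathbb E\hat g-\bar x\|=\mathcal O(1/n). \tag{8}$$

*Proof:* Each record affects one $g_t$, so privacy follows from Lemma 1.

Fix a partition satisfying (5), and put $\tau^2=\sigma^2\mathrm{tr}C$. Since $\mathrm{tr}C\le M+1$, condition (2) gives $\tau^2\le2/(400^2\Lambda)$. For $y\sim\varphi$, Jensen's inequality gives $\mathbb E\exp(\|y-\bar x\|^2/(4\tau^2))\le\sqrt2$. Thus $\varphi$ has mass at most $n^{-2}$ outside $\mathcal B$.

By (4), Lemma 3 and the Cauchy–Schwarz inequality,
$$\int_{\mathcal B}|f-\varphi|\le n^{-2}+\mathbb E\big[e^D\mathbf 1\{D>0\}\big]\le(1+\sqrt{10})n^{-2}.$$
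The normalized output density is therefore within $12n^{-2}$ of $\varphi$ in $L^1$.

Every output is within distance 3 of $\bar x$. Hence the conditional mean squared error is at most $\tau^2+108n^{-2}$, and the conditional bias is at most $36n^{-2}+\tau/n$. Partitions violating (5) add $\mathcal O(n^{-2})$ to each quantity. Finally, $\mathbb E\,\mathrm{tr}C\le M/b^2+1/b$ by (F1). Substituting $\sigma$ and $Qb=m$ proves (8). ■

**Remark 1** A mini-batch gradient can fluctuate by $b^{-1/2}$ in an unknown direction. Protecting all $M$ directions at that scale leads to the term $M^2b$. But the variances over orthogonal directions sum to at most $1/b$. Algorithm 1 pays for this sum, without having to release the covariance matrix.

## 4. LOWER BOUNDS AND DISCUSSION

### 4.1. A Single Upload

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for all $m\ge2$ and $M,Q\ge1$. Define*
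$$\Psi(Q)=\begin{cases}1,&Q\le cM/\ln m,\\[2pt] \min\left\{1,\ \dfrac{M^2}{\epsilon^2m^2}+\dfrac{M}{\epsilon mQ\ln m}\right\},&\text{otherwise.}\end{cases}$$
*There is a distribution $\pi$ on bounded matrices such that every $\epsilon$-DP $Q$-call mechanism $\mathcal A$ satisfies*
$$\mathbb E_{X\sim\pi}\|\mathcal A(X)-\bar x\|^2\ge c\,\Psi(Q).$$

*Proof:* We prove three bounds, and take $\pi$ to be the prior that gives the largest. Put $s=\min\{m,\lceil M/\epsilon\rceil\}$, so that $\epsilon s\le2M$.

*Step 1: the per-example term.* This is the packing argument of [13]. Let the first $s$ rows all equal a uniform point $v$ of the unit ball, and let the other rows vanish. By group privacy,
$$\Pr\Big[\Big\|\mathcal A(X)-\frac{sv}m\Big\|\le\frac s{15m}\Big]\le e^{2M}\Pr\Big[\Big\|\mathcal A(0)-\frac{sv}m\Big\|\le\frac s{15m}\Big]\le\Big(\frac{e^2}{15}\Big)^M\le\frac12.$$
The error is thus $\Omega(s^2/m^2)$. This proves the theorem if $s=m$, if $Q\ge m$, or if $m$ is bounded by a constant. From now on, assume that $s,Q<m$ and that $m$ is large.

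*Step 2: a Gaussian prior.* Let $X=\mathbf 1\theta^T+W$, where $\theta\in\mathbb R^M$ and $W\in\mathbb R^{m\times M}$ have independent standard Gaussian entries. With probability at least $0.99$, all rows have norm at most $G_0=\mathcal O(\sqrt{M+\ln m})$. Let $\pi$ be the law of $X/G_0$ conditioned on this event.

Suppose a mechanism has mean squared error $\alpha^2/G_0^2$ under $\pi$. Rescaling it and applying Markov's inequality gives an $\epsilon$-DP mechanism $\mathcal A$ such that, for the unconditioned $X$,
$$\Pr[\|\mathcal A(X)-\bar x\|\le10\alpha]\ge0.98. \tag{9}$$

Prepend the weight vector $a_1=\mathbf 1/\sqrt m$ to the calls of $\mathcal A$. By Gram–Schmidt orthogonalization and padding, we may assume that $\mathcal A$ uses exactly $J=Q+1$ orthonormal weight vectors $a_t$. Its *history* consists of its random coins and the answers $y_1,\dots,y_J$. The history determines the weights and the output, and it is not assumed private.

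On input $W+B$ with $B$ fixed, rotational invariance gives
$$y_t\mid(\text{coins},y_1,\dots,y_{t-1})\sim\mathcal N(B^Ta_t,I). \tag{10}$$
We also use a small-ball bound, obtained by multiplying the maximal density by the volume of a ball. For $v\sim\mathcal N(0,\Delta^2I)$ and any fixed point $p$,
$$\Pr[\|v-p\|\le\rho]\le\big(e\rho^2/(M\Delta^2)\big)^{M/2}. \tag{11}$$

*Step 3: the batch term.* Let $S$ be a uniform $s$-subset of $[m]$, and let $v\sim\mathcal N(0,\Delta^2I)$ with $\Delta^2=m/(4sJ)$. Draw both independently of everything else. Set $X'=X+\mathbf 1_Sv^T$.

After $\theta$ is integrated out, $y_1$ has covariance $(m+1)I$. The later conditional laws in (10) do not involve $\theta$, since $a_t\perp\mathbf 1$ for $t\ge2$. Given $(S,v)$, the likelihood ratio of the history under $X'$ to the history under $X$ is therefore
$$\exp\big(\langle v,\zeta\rangle-h\|v\|^2/2\big),\qquad h=\frac{s^2}{m(m+1)}+\sum_{t\ge2}\langle a_t,\mathbf 1_S\rangle^2,$$
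where $\zeta$ depends only on $S$ and the history. By the symmetry of $v$, the average of this ratio over $v$ is at least $(1+\Delta^2h)^{-M/2}$.

Under $X$, the set $S$ is independent of the history. Every unit vector $a\perp\mathbf 1$ has $\mathbb E\langle a,\mathbf 1_S\rangle^2\le s/m$. Thus $\mathbb Eh\le sJ/m$, and $\Delta^2h\le1$ with probability at least $3/4$.

The mean of the input is always $y_1/\sqrt m$, so the accuracy event in (9) is determined by the history. Changing measure gives
$$\Pr[\|\mathcal A(X')-\bar x-sv/m\|\le10\alpha]\ge0.7\cdot2^{-M/2}.$$
By group privacy, we can replace $\mathcal A(X')$ by $\mathcal A(X)$ at the cost of a factor $e^{2M}$. The vector $\mathcal A(X)-\bar x$ is independent of $v$, so (11) yields
$$0.7\cdot2^{-M/2}\le e^{2M}\left(\frac{100e\,\alpha^2m^2}{Ms^2\Delta^2}\right)^{M/2}.$$
Hence $\alpha^2=\Omega(Ms/(mJ))=\Omega(M^2/(\epsilon mQ))$. Dividing by $G_0^2=\mathcal O(M\ln m)$ gives the second term of $\Psi$.

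*Step 4: the threshold.* Suppose $Q\le cM/\ln m$. Then $G_0^2=\mathcal O(M)$. We show that $J$ altered rows can imitate a shift of all $m$ rows.

Let $\mathcal C$ be the set of vectors in $\mathbb R^m$ with at most $J$ nonzero entries, all in $[0,m]\cap m^{-4}\mathbb Z$. Then $|\mathcal C|\le m^{7J}$.

Given a history, let $A$ have rows $a_t^T$. By Carathéodory's theorem for cones, $A\mathbf 1$ is a nonnegative combination of at most $J$ columns of $A$. The coefficients sum to $m$, because the first row is constant. Rounding them gives a vector $\chi\in\mathcal C$ for which $d=A(\chi-\mathbf 1)$ has norm at most $m^{-7/2}$.

Given $\theta$, (10) shows that the likelihood ratio of this history under $W+\chi\theta^T$ to that under $X$ is
$$\exp\big(d^TU\theta-\|d\|^2\|\theta\|^2/2\big),$$
where $U$ has rows $(y_t-\langle a_t,\mathbf 1\rangle\theta)^T$. Under $X$, the matrix $U$ is standard Gaussian. Since $J,M\le m$, Markov's inequality and (9) show that, with probability at least $0.95$,
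$$\|U\|_F\le10m,\qquad\|\theta\|\le10\sqrt m,\qquad\|\mathcal A(X)-\theta\|\le\rho:=10\alpha+10\sqrt{M/m}.$$
On this event, some $\chi\in\mathcal C$ has likelihood ratio at least $1/2$. Sum over $\mathcal C$, compare each input with $W$ by group privacy, and apply (11):
$$0.4\le\sum_{\chi\in\mathcal C}\Pr[\|\mathcal A(W+\chi\theta^T)-\theta\|\le\rho]\le m^{7J}e^{J}(e\rho^2/M)^{M/2}.$$
For small enough $c$, this forces $\rho\ge\sqrt M/e$. Since $m$ is large, $\alpha^2=\Omega(M)=\Omega(G_0^2)$. ■

### 4.2. Federated Optimization

**Assumption 1** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 2** *A known closed convex set $\mathcal W$ contains the minimizer $\boldsymbol w^\star$ of (1), and every per-example gradient has norm at most $G$ on $\mathcal W$.*

Protocols may have any number of rounds. Clients may keep state, and their private coins are independent. A protocol is $\epsilon$-DP if the entire view of the PS is $\epsilon$-DP for arbitrary records. This is stronger than the per-upload guarantee of [4].

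**Theorem 3** *Let each client make at most $T$ calls in total, and let $m\ge3$.*

*(a) If $\min\{m,T\}\ge c_2\kappa^2M\ln^6n/\epsilon$ for a large absolute constant $c_2$, there is an $\epsilon$-DP protocol that, under Assumptions 1 and 2, satisfies*
$$\mathbb E[F(\hat{\boldsymbol w})-F(\boldsymbol w^\star)]=\mathcal O\left(\frac{\kappa^4G^2\ln^7n}{\mu N\epsilon^2}\Big(\frac{M^2}{m^2}+\frac M{mT}\Big)\right).$$

*(b) Let $\mathcal W$ be the ball of radius $G/(2\mu)$ about the origin. Every $\epsilon$-DP protocol has expected excess loss at least $cG^2\Psi(T)/(8\mu N)$ on some instance satisfying both assumptions with $\kappa=1$.*

*Proof:* (a) Run $R=\lceil\kappa\ln n\rceil$ rounds of projected gradient descent on $\mathcal W$ with step size $1/L$. In each round, every client applies Algorithm 1 to its gradients divided by $G$, with budget $\epsilon/R$ and $Q=\min\{m,\lfloor T/R\rfloor\}$. The PS averages the uploads and multiplies by $G$. Condition (2) holds, and privacy follows by composition.

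The uploads are independent given the current iterate. By both parts of (8), the averaged gradient has mean squared error at most
$$\varrho^2=\mathcal O\left(\frac{G^2R^2M(M+mR/T)\ln^4n}{N\epsilon^2m^2}\right).$$
An exact projected step contracts the distance to $\boldsymbol w^\star$ by $1-1/\kappa$, and the initial distance is at most $G/\mu$. Minkowski's inequality gives
$$\big(\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^\star\|^2\big)^{1/2}\le(G/n+\varrho)/\mu.$$
The claim follows from $L$-smoothness.

(b) Take $\ell(\boldsymbol w;x)=\frac\mu2\|\boldsymbol w\|^2-\frac G2\langle\boldsymbol w,x\rangle$. Draw the clients' matrices $X_k$ independently from the prior of Theorem 2 with $Q=T$. Both assumptions hold, and a call is equivalent to obtaining $X_k^Ta$.

Let $\Pi$ be the view of the PS. Its likelihood factors over the clients, so the $X_k$ remain independent given $\Pi$. Hence
$$\mathbb E[F(\hat{\boldsymbol w})-F(\boldsymbol w^\star)]\ge\frac{G^2}{8\mu N^2}\sum_k\mathbb E\big\|\bar x_k-\mathbb E[\bar x_k\mid\Pi]\big\|^2.$$
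For each $k$, simulate the PS and the other clients, and output a fixed version of $\mathbb E[\bar x_k\mid\Pi]$. This is an $\epsilon$-DP $T$-call mechanism for $X_k$, so Theorem 2 bounds every summand. ■

### 4.3. User-Level Privacy

Lemma 1 protects an entire batch. When that stronger protection is required, the dependence on $\epsilon$ in Theorem 1 is also optimal.

**Corollary 1** *Let $Q$ users each hold $b$ i.i.d. samples from one unknown distribution on the unit ball of $\mathbb R^M$. Assume (2) with $n=m=Qb\ge3$. Under user-level $\epsilon$-DP, the minimax mean squared error for the population mean is, within a factor $\mathcal O(\ln^4m)$,*
$$\frac1{Qb}+\frac{M(M+b)}{\epsilon^2Q^2b^2}.$$

*Proof:* Use the users as the batches in Algorithm 1. By exchangeability, the error has the same law as with a random partition. Theorem 1 and the sampling error $1/m$ give the upper bound.

The lower bound $\Omega(1/m)$ holds without privacy. For the other terms we use standard packing. Put $p=M/(4\epsilon Q)$, and let $\theta$ be uniform in the ball of radius $s$. Suppose that $P_\theta$ has mean $\theta$, and that $P_\theta^{\otimes b}$ is within total variation $p$ of $P_0^{\otimes b}$. A coupling then changes at most $M/\epsilon$ users with probability at least $3/4$. By group privacy,
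$$\Pr[\|\hat\theta-\theta\|\le s/11]\le1/4+(e/11)^M\le1/2,$$
so the error is $\Omega(s^2)$.

For $s=p/b$, let $P_\theta$ put mass $s$ at $\theta/s$ and the rest at zero. For $s=p/\sqrt{bM}$, let $P_\theta$ be the product distribution on $\{\pm M^{-1/2}\}^M$ with mean $\theta$. Here $\mathrm{KL}(P_\theta\|P_0)\le M\|\theta\|^2$, so Pinsker's inequality gives the required distance. These two choices give the two privacy terms. ■

### 4.4. Impact of the Parameters

**Impact of $b$ and $Q$:** Fix $\epsilon$, ignore logarithms, and let $M\ll m$. Batches of size up to $\min\{M,m/M\}$ are as accurate as per-example clipping. If $M<b<m/M$, the error grows by the factor $b/M$. Once $b$ exceeds $m/M$, fewer than $M$ calls remain and the error jumps to a constant. Adaptivity, overlap and real weights do not improve any of these regimes.

**Impact of $T$:** For constant $\epsilon$ and $\kappa$, and under the condition of Theorem 3(a), the optimal excess loss is
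$$\tilde\Theta\left(\frac{G^2}{\mu N}\Big(\frac M{mT}+\frac{M^2}{m^2}\Big)\right).$$
Thus a $1/T$ rate, as in [4], is compatible with pure DP of the whole run until the privacy floor is reached. It cannot be improved even when every call may use the full dataset, although non-private gradient descent would then converge linearly.

**Impact of $\epsilon$ and $\delta$:** For record-level privacy, the batch term scales as $\epsilon^{-2}$ in Theorem 1 and as $\epsilon^{-1}$ in Theorem 2. The two thresholds on $Q$ also differ by a factor $1/\epsilon$. We do not close these gaps for vanishing $\epsilon$, and we make no optimality claim for $(\epsilon,\delta)$-DP with $\delta>0$.

## 5. CONCLUSIONS

We have determined, for constant $\epsilon$ and up to logarithms, the cost of achieving pure DP from mini-batch gradients alone. About $M$ gradients are necessary for nontrivial accuracy. Above that threshold the optimal error is $M(M+b)/m^2$, and one pass over disjoint batches attains it. The mechanism uses few gradient calls, but evaluating (3) directly takes exponential time. Whether the same error is achievable in polynomial time remains open.
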